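\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\CML}{\mathsf{CML}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\simC}{\sim_{\scriptscriptstyle\#}}
\newcommand{\diam}[1]{\Diamond^{\geq #1}}
\newcommand{\rt}[1]{\langle #1\rangle}
\newcommand{\PI}{\textbf{I}}
\newcommand{\PII}{\textbf{II}}

\begin{document}

\title{Characterising graded modal logic with a single game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract:}
A first-order formula $\phi(x)$ in a finite modal signature is invariant
under counting bisimulation if, and only if, it is equivalent to a formula
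of graded modal logic. This is known over all pointed Kripke
structures~\cite{deRijke} and over the finite ones~\cite{OttoGraded}.
We give a short, complete proof of both versions that needs no locality
lemma and no modal games. The two worlds to be compared are placed in
\emph{one} structure, arranged in levels. In the Ehrenfeucht--Fra\"\i ss\'e
game on this structure, the second player keeps a band of levels free of
pebbles. She copies moves above the band and answers moves below it by
matching branches of two trees. For quantifier rank $q$ the proof yields
nesting depth at most $2^q-1$ and grades at most $q$, and both bounds are
optimal.

\section{Graded formulae of bounded depth and grade}

Fix a finite modal signature, with agents $i$ and basic propositions $p_j$.
A Kripke structure $\M=(W,(E_i),(P_j))$ has a non-empty set $W$ of worlds,
binary relations $E_i$ and unary predicates $P_j$. The set of
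$E_i$-successors of a world $u$ is denoted $E_i[u]$. First-order logic
$\FO$ has equality and the relation symbols $E_i$ and $P_j$.

\emph{Graded modal logic} $\CML$ is generated from $\top$ and the $p_j$ by
the boolean connectives and the modalities $\diam{k}_i$ of \emph{grade}
$k\geq 1$. Here $p_j$ holds at the worlds in $P_j$, and $\diam{k}_i\psi$
holds at $u$ if $\psi$ holds at $k$ or more worlds in $E_i[u]$.

\begin{defi}
A \emph{graded} (or \emph{counting}) \emph{bisimulation} between $\M$ and
$\M'$ is a relation $Z\subseteq W\times W'$ such that, whenever
$(u,u')\in Z$,
\begin{itemize}
\item[--] $u$ and $u'$ satisfy the same basic propositions;
\item[--] for each $i$, every finite subset of $E_i[u]$ can be mapped
injectively into $E_i'[u']$ along $Z$, and every finite subset of
$E_i'[u']$ injectively into $E_i[u]$ along $Z^{-1}$.
\end{itemize}
If some such $Z$ contains $(w,w')$, we write $\M,w\simC\M',w'$.
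\end{defi}

All formulae of $\CML$ are invariant under $\simC$, by induction on
formulae: the second condition transports $k$ distinct witnesses for
$\diam{k}_i\psi$ in either direction.

Call a map $\pi$ between Kripke structures a \emph{covering} if $x$ and
$\pi(x)$ always satisfy the same basic propositions, and $\pi$ maps
$E_i[x]$ bijectively onto $E_i[\pi(x)]$ for all $x$ and $i$. The graph of a
covering is a graded bisimulation. The inclusion of a summand into a
disjoint union is an example.

Let $\CML_{c,n}$ consist of the formulae with all grades at most $c$ and
modal nesting depth at most $n$. We write $\equiv^{c,n}$ for agreement on
these formulae, between pointed structures or between worlds of a given
structure.

\begin{lemma}\label{types}
The relation $\equiv^{c,n}$ has finitely many classes, and each class $t$
is defined by a formula $\chi_t\in\CML_{c,n}$.
\end{lemma}

\begin{proof}
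A formula of $\CML_{c,n}$ is a boolean combination of basic propositions
and, if $n>0$, of formulae $\diam{k}_i\psi$ with $k\leq c$ and
$\psi\in\CML_{c,n-1}$. By induction, $\CML_{c,n}$ is therefore finite up to
logical equivalence. Choose finitely many representatives, and let $\chi_t$
be the conjunction of those that are true in $t$. This defines $t$ because
$\CML_{c,n}$ is closed under negation.
\end{proof}

The only result we quote is the easy half of the
Ehrenfeucht--Fra\"\i ss\'e theorem~\cite{EF}. The $q$-round game on two
pointed structures starts with the two distinguished elements pebbled as a
pair. In each round, player \PI\ pebbles an element of either structure,
and player \PII\ completes a new pair by pebbling an element of the other.
She wins if, at the end, the pebbled pairs form a partial isomorphism. If
she has a winning strategy, then the two pointed structures agree on all
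first-order formulae $\phi(x)$ of quantifier rank at most $q$. We denote
such agreement by $\equiv^{\FO_q}$.

\section{Characterisation theorems through a single game}

The following statement comprises the classical and the finite model theory
version of the characterisation, Theorems~2.1 and~2.2 of~\cite{OttoGraded},
together with the depth bound from Lemma~2.5 there.

\begin{theo}\label{main}
Let $\K$ be the class of all, or the class of all finite, pointed Kripke
structures over a finite modal signature. For $\phi(x)\in\FO$ of quantifier
rank $q$ in this signature, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\phi$ is invariant under $\simC$ within $\K$;
\item[\rm(ii)] $\phi$ is equivalent over $\K$ to a formula of $\CML$;
\item[\rm(iii)] $\phi$ is equivalent over $\K$ to a formula of
$\CML_{q,\,2^q-1}$.
\end{itemize}
\end{theo}

Only the implication from (i) to (iii) remains to be shown. Put
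$\ell:=2^q-1$. We shall upgrade $\equiv^{q,\ell}$ between two worlds to
$\equiv^{\FO_q}$ by unravelling their structure to depth $\ell$ from both
of them at once.

Let $w\neq w'$ be worlds of $\M$. A \emph{path} is a sequence
$s=\rt{u_0,i_1,u_1,\dots,i_n,u_n}$ with $0\leq n\leq\ell$,
$u_0\in\{w,w'\}$ and $u_k\in E_{i_k}[u_{k-1}]$ for $1\leq k\leq n$. Its
\emph{level} is $|s|:=n$ and its endpoint is $\pi(s):=u_n$. If $n<\ell$,
its \emph{children} are the paths $siv$ obtained by appending an agent $i$
and a world $v\in E_i[\pi(s)]$. The paths thus form two trees, with
\emph{roots} $\rt{w}$ and $\rt{w'}$.

The universe of $\M^*$ is the disjoint union of the set of paths and $W$.
The elements $u\in W$ form the top level: we put $|u|:=\ell+1=2^q$ and
$\pi(u):=u$. The relations of $\M^*$ are given by
\[
P_j^*:=\pi^{-1}(P_j),
\qquad
E_i^*[x]:=
\begin{cases}
\{xiv \colon v\in E_i[\pi(x)]\} & \text{if } |x|<\ell,\\
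E_i[\pi(x)]\subseteq W & \text{if } |x|\geq\ell.
\end{cases}
\]
By construction, $\pi\colon\M^*\to\M$ is a covering, $\M^*$ is finite if
$\M$ is, and \emph{no edge skips a level}: the levels of its two ends
differ by at most $1$.

\begin{lemma}[upgrading]\label{upgrade}
If $\M,w\equiv^{q,\ell}\M,w'$, then
$\M^*,\rt{w}\equiv^{\FO_q}\M^*,\rt{w'}$.
\end{lemma}

\begin{proof}
A \emph{matching} is an injective map $f$ from a prefix-closed set of paths
to paths that exchanges the two roots and satisfies, throughout its domain,
\[
f(siv)=f(s)\,i\,v' \ \text{ for some } v',
\qquad\qquad
\pi(f(s))\equiv^{q,\,\ell-|s|}\pi(s).
\]
By the first condition $f$ preserves levels and edges, and by the second it
preserves basic propositions. Its inverse is again a matching, so $f$ is a
partial isomorphism of $\M^*$. We say that $f$ has \emph{width} at most $m$
if no path has more than $m$ children in its domain. The same is then true
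of $f^{-1}$.

\medskip\noindent
\emph{Claim. A matching $f$ of width at most $m<q$ extends to a matching of
width at most $m+1$ whose domain contains any one prescribed path $x$.}

\smallskip
Add the missing prefixes of $x$ to the domain in order of length, ending
with $x$ itself. In this process every path gains at most one child.
Suppose that $siv$ is to be added next, and let $t$ be the
$\equiv^{q,\,\ell-|s|-1}$-class of $v$. Call a child $siu$ of $s$, or
$f(s)iu$ of $f(s)$, \emph{suitable} if $u$ lies in $t$. The current
matching is a bijection between the suitable children of $s$ in its domain
and the suitable children of $f(s)$ in its range. Let $k\leq m$ be their
number. As $siv$ is one more suitable child,
\[
\M,\pi(s)\models\diam{k+1}_i\chi_t .
\]
Since $k+1\leq q$, this formula is in $\CML_{q,\,\ell-|s|}$, so it also
holds at $\pi(f(s))$. Hence $f(s)$ has a suitable child outside the range,
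which we take as $f(siv)$. This proves the claim.

\medskip
Now consider the $q$-round game on $\M^*,\rt{w}$ and $\M^*,\rt{w'}$.
After $m$ rounds, \PII\ holds a matching $f$ of width at most $m$ and an
interval $B\subseteq\{1,\dots,2^q\}$ of $2^{q-m}$ levels, the \emph{band}.
She maintains the following condition on every pebbled pair $(x,x')$:
\[
(*)\qquad
\text{$x$ is below $B$ and $x'=f(x)$,}
\quad\text{or}\quad
\text{$x$ is above $B$ and $x'=x$.}
\]
Initially $B=\{1,\dots,2^q\}$, and $f$ just exchanges the roots. This is a
matching by the hypothesis of the lemma.

Let $m<q$, and suppose that \PI\ pebbles $x$ on the first side; for the
second side use $f^{-1}$ in place of $f$. Player \PII\ cuts $B$ into its
lower and upper half and \emph{keeps a half that does not contain $|x|$}.
The earlier pairs still satisfy $(*)$. If $x$ is above the new band, she
answers $x$. If it is below, then $|x|<2^q$, so $x$ is a path. She then
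extends $f$ by the claim and answers $f(x)$.

After $q$ rounds the band still contains a level. As no edge skips a level,
an element below the band is neither equal nor adjacent to an element above
it. The pebbled pairs below the band belong to the partial isomorphism $f$,
and those above it belong to the identity. Together they form a partial
isomorphism, and \PII\ wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (i). Let $\M_0,w\equiv^{q,\ell}\M_1,w'$, both in $\K$, and let $\M$
be the disjoint union of $\M_0$ and $\M_1$. The inclusions are coverings,
so $\M,w\equiv^{q,\ell}\M,w'$. By Lemma~\ref{upgrade},
\[
\M_0,w\;\simC\;\M,w\;\simC\;\M^*\!,\rt{w}
\;\equiv^{\FO_q}\;
\M^*\!,\rt{w'}\;\simC\;\M,w'\;\simC\;\M_1,w'.
\]
All these structures are in $\K$, and each step preserves the truth value
of $\phi$. So, within $\K$, the formula $\phi$ is constant on every
$\equiv^{q,\ell}$-class. By Lemma~\ref{types} it is equivalent over $\K$ to
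the finite disjunction of the $\chi_t$, taken over those classes $t$ that
contain a model of $\phi$ from $\K$. This is (iii).
\end{proof}

\begin{exam}
For $q\geq1$, neither bound in (iii) can be lowered, for either choice
of~$\K$. One agent and one proposition suffice to see this.

The formula $\diam{q}\top$ has a first-order translation of quantifier
rank $q$. It separates the centres of the stars with $q-1$ and with $q$
leaves (and empty $P$), which agree on all formulae with grades below $q$.

For the depth, we use the standard formulae for reachability:
\[
\begin{array}{ll}
\delta_0(x,y):=(x=y\vee Exy),\quad &
\delta_{m+1}(x,y):=\exists z\,(\delta_m(x,z)\wedge\delta_m(z,y)),\\[2pt]
\rho_0(x):=Px, &
\rho_{m+1}(x):=\exists y\,(\delta_m(x,y)\wedge\rho_m(y)).
\end{array}
\]
Then $\rho_q$ has quantifier rank $q$ and says that $P$ is reachable in at
most $\ell=2^q-1$ steps, which is a modal property. At the start of a
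directed chain with $\ell$ edges, it distinguishes $P=\{\text{last world}\}$
from $P=\emptyset$. No formula of nesting depth below $\ell$ does so.
\end{exam}

\paragraph*{Remarks.}
The characterisation of basic modal logic is due to van
Benthem~\cite{Benthem}, and in the finite to Rosen~\cite{Rosen}.
De~Rijke~\cite{deRijke} proved the classical graded version by compactness
and saturation. The closest predecessor of the present proof is Otto's
note~\cite{OttoGraded}, which covers both versions by adapting the method
of~\cite{OttoNote,GorankoOtto} and credits related unpublished work of
Lukas~\cite{Lukas}. Our comparison is with the 2026 revision of that note;
we have not seen Lukas' thesis or the book chapter by Otto announced
in~\cite{KL}.

The proof in~\cite{OttoGraded} rests on three game analyses. The first
matches $\CML_{c,\ell}$ with a bounded graded bisimulation game
(Lemma~1.6 there). The second shows that an invariant formula is local
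(Lemma~2.3). It compares a structure with a truncation, after padding each
with $q$ further copies of both, and relies on the strategy
of~\cite{OttoNote,GorankoOtto}, which tracks distances from earlier pebbles
and moves into fresh copies. The third shows that some unspecified
threshold $c$ controls $\FO_q$ on trees of bounded depth (Lemma~2.4). The
note only indicates the proofs of the last two.

We retain from that proof the upgrading scheme and the partial unravelling.
The claim in Lemma~\ref{upgrade} is the usual count of siblings, which also
underlies the third analysis and here gives $c=q$. Of the first analysis we
need only the finiteness observation in Lemma~\ref{types}. The main saving
is that the second disappears. With the same structure on both sides, a
move far from the roots is answered by itself, so nothing has to be
truncated or padded. A single interval of levels then replaces all
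bookkeeping of distances between pebbles.

Halving an interval is familiar from the game on linear orders~\cite{EF}.
Comparing two points within one structure is the viewpoint of Gaifman
locality~\cite{HLN}. Arguments that work layer by layer around two points
with isomorphic neighbourhoods occur in~\cite{GS,AMSS}, and the band is
related to them. None of these locality results is used above.

\begin{thebibliography}{99}

\bibitem{AMSS}
M.~Anderson, D.~van Melkebeek, N.~Schweikardt and L.~Segoufin.
Locality from circuit lower bounds.
\emph{SIAM Journal on Computing}, 41:1481--1523, 2012.

\bibitem{Benthem}
J.~van Benthem.
\emph{Modal Logic and Classical Logic}. Bibliopolis, 1983.

\bibitem{EF}
H.-D.~Ebbinghaus and J.~Flum.
\emph{Finite Model Theory}. Springer, 2nd edition, 1999.

\bibitem{GorankoOtto}
V.~Goranko and M.~Otto.
Model theory of modal logic.
In \emph{Handbook of Modal Logic}, pages 249--329. Elsevier, 2007.

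\bibitem{GS}
M.~Grohe and T.~Schwentick.
Locality of order-invariant first-order formulas.
\emph{ACM Transactions on Computational Logic}, 1:112--130, 2000.

\bibitem{HLN}
L.~Hella, L.~Libkin and J.~Nurmonen.
Notions of locality and their logical characterizations over finite models.
\emph{Journal of Symbolic Logic}, 64:1751--1773, 1999.

\bibitem{KL}
A.~Kuusisto and C.~Lutz.
Where modal logic meets machine learning: graph neural networks.
arXiv:2612.02011, 2026.

\bibitem{Lukas}
R.~Lukas.
\emph{Modallogische Charakterisierungss\"atze \"uber speziellen Klassen
endlicher Strukturen}. Diploma thesis, TU Darmstadt, 2007.

\bibitem{OttoNote}
M.~Otto.
Elementary proof of the van Benthem--Rosen characterisation theorem.
Technical Report 2342, Fachbereich Mathematik, TU Darmstadt, 2004.

\bibitem{OttoGraded}
M.~Otto.
Graded modal logic and counting bisimulation.
arXiv:1910.00039, 2019; revised 2023 and 2026.

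\bibitem{deRijke}
M.~de Rijke.
A note on graded modal logic.
\emph{Studia Logica}, 64:271--283, 2000.

\bibitem{Rosen}
E.~Rosen.
Modal logic over finite structures.
\emph{Journal of Logic, Language and Information}, 6:427--439, 1997.

\end{thebibliography}

\end{document}
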